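\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\bA}{{\bf A}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bR}{{\bf R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Smooth}{Smooth}
\DeclareMathOperator{\Extract}{Extract}

\title{Finding a latent $k$-simplex among outliers, up to the breakdown point, via Iterated Subset Smoothing}
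\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of {\it Learning a Latent Simplex (LLS)}, due to Bhattacharyya and Kannan, asks for the $k$ vertices of a simplex $K\subseteq\bR^d$, given $n$ perturbed points of $K$. The perturbations have root mean square at most $\sigma$ in every direction, and a $\delta$ fraction of the unperturbed points lie near each vertex. We solve LLS when an $\eta$ fraction of the data is \emph{arbitrary}, for every $\eta<\delta$. The vertices are found within error
$$O\Big(\frac{\sigma}{\alpha\sqrt{\delta-\eta}}\Big),$$
where $\alpha$ is the ratio of the smallest height of $K$ to its diameter, provided that $\sigma/\sqrt{\delta-\eta}$ is at most a small constant times that height. The range of $\eta$ is the best possible. So are the error and the noise level, up to absolute constants. The running time is $O^*(k\nnz+k^2d+\poly(k/(\delta-\eta)))$. The theorem of Bhattacharyya and Kannan has the same leading term in its running time, but it allows no outliers and loses a factor $k^4$ in the error and $k^9$ in the noise level.

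The method is to smooth repeatedly. Each round either shrinks a convex set that contains $K$, or exposes a group of points made up mostly of outliers. It also gives the following.
\begin{itemize}
\item Every latent polytope can be found within Hausdorff distance $O(\sigma/\sqrt{\delta-\eta})$, with no separation assumption.
\item Past the breakdown point, for $\delta\le\eta=O(\delta)$, we find a list of polynomially many polytopes, one of which is within $O(\sigma/\sqrt\delta)$ of $K$.
\item Topic Models can be learnt from a corpus in which an adversary has rewritten some of the documents.
\end{itemize}
\end{abstract}

\section{Introduction}
In many Latent variable models, an observation is a noisy copy of a convex combination of $k$ unknown vectors. Bhattacharyya and Kannan \cite{BK} turned this into a single geometric problem, LLS, which covers Topic Models, Mixed Membership Block Models and Clustering. Their model allows each observation to lie far from the simplex. It asks only for a bound on the spectral norm of the matrix of perturbations.

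That bound involves all the observations, and one record that does not follow the model can destroy it. Such records are hard to remove beforehand. Genuine points are themselves far from the simplex, so distance does not reveal an outlier. Moreover, the evidence for a vertex is a small group of points in an extreme position, which is just what outlier removal tends to discard.

We determine how many arbitrary points LLS can tolerate and how much accuracy they cost, and we give an efficient algorithm that meets both limits.

\section{Latent Variable models, outliers and the Latent $k$-simplex problem}

\subsection{Two examples}
In a Topic Model such as LDA \cite{LDA}, the vertices $M_{\cdot,1},\ldots,M_{\cdot,k}$ are distributions on $d$ words. Document $j$ has a latent mixture $P_{\cdot,j}$ of these, and we see the empirical frequencies $A_{\cdot,j}$ of a few words drawn from it. Spam need not be close to any mixture of topics.

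In Clustering \cite{KK}, each $P_{\cdot,j}$ is a cluster center. The adversary of \cite{BK} may move points, so long as their latent points stay in the convex hull of the centers. Our adversary may in addition place points anywhere in $\bR^d$.

\subsection{The model}
{\bf Notation:} $A_{\cdot,j}$ is column $j$ of $\bA$, and $\nnz(\bA)$ counts its non-zero entries. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the spectral norm, $\ball$ for the unit ball and $\CH$ for convex hull. Put $\Dist(X,Y)=\sup_{x\in X}\inf_{y\in Y}|x-y|$. The Hausdorff distance $D(X,Y)$ is the larger of $\Dist(X,Y)$ and $\Dist(Y,X)$. For $w\in\bR^n$ and $S\subseteq[n]$, let $w(S)=\sum_{j\in S}w_j$.

\begin{definition}\label{def:data}
Let $K=\CH(M_{\cdot,1},\ldots,M_{\cdot,k})$ and $\delta,\sigma>0$. A $d\times n$ matrix $\bA$ is \emph{$(\delta,\eta,\sigma)$-data for $K$} if there are a set $G\subseteq[n]$ of at least $(1-\eta)n$ \emph{inliers}, and latent points $P_{\cdot,j}\in K$ for $j\in G$, such that
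\begin{align}
&\Big\|\sum_{j\in G}(A_{\cdot,j}-P_{\cdot,j})(A_{\cdot,j}-P_{\cdot,j})^T\Big\|\le\sigma^2n,\label{eq:spec}\\
&\forall\ell\in[k]\ \exists S_\ell\subseteq G:\quad |S_\ell|=\delta n\ \text{ and }\ |P_{\cdot,j}-M_{\cdot,\ell}|\le4\sigma/\sqrt\delta\ \ \forall j\in S_\ell.\label{eq:prox}
\end{align}
The other columns, the \emph{outliers}, are arbitrary. The set $G$ is unknown.
\end{definition}

For $\eta=0$ this is the model of \cite{BK}, and (\ref{eq:prox}) is their Proximate Latent Points assumption. Throughout we use
$$m=\delta n,\quad\eps=\frac{\sigma}{\sqrt\delta},\quad\eps_*=\frac{\sigma}{\sqrt{\delta-\eta}}\ \ (\text{if }\eta<\delta),\quad\Lambda=\max\Big(1,\frac\eta\delta\Big),\quad R=\max_j|A_{\cdot,j}|+5\eps.$$
Thus $\sigma^2n=\eps^2m$. The average of the columns in $S_\ell$ is within $5\eps$ of $M_{\cdot,\ell}$, so $K\subseteq R\ball$. The letter $\beta$ denotes a failure probability, and $O^*$ hides only factors polynomial in $\log(ndkR/(\sigma\beta))$.

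\section{Iterated Subset Smoothing}\label{sec:smooth}
Subset Smoothing \cite{BK} approximates $K$ by the convex hull of all averages of $m$ data points. One outlier can make this hull arbitrarily large. We therefore do not average the data points themselves. We average substitutes for them, taken from a convex set already known to contain $K$.

\begin{definition}
Let $C$ be compact and convex. An \emph{explanation in $C$} is a pair $(w,x)$ of weights $w\in[0,1]^n$ and points $x_1,\ldots,x_n\in C$. Its \emph{mass} is $\sum_jw_j$, its \emph{center} is $\sum_jw_jx_j/\sum_jw_j$, and its \emph{load} is
$$\Big\|\sum_jw_j(A_{\cdot,j}-x_j)(A_{\cdot,j}-x_j)^T\Big\|.$$
\end{definition}

If $K\subseteq C$, the \emph{true explanation} has $w_j=1$ and $x_j=P_{\cdot,j}$ on $G$, and $w_j=0$ elsewhere. Its mass is at least $(1-\eta)n$ and its load is at most $\eps^2m$.

Explanations form a convex set in the variables $w_j$ and $z_j=w_jx_j$. Indeed, $z_j\in w_jC$ is a convex conic constraint. Also, if ${\bf E}$ has columns $w_jA_{\cdot,j}-z_j$, then by Schur complements
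\begin{equation}\label{eq:lmi}
\text{load}\le t\iff\begin{pmatrix}tI&{\bf E}\\{\bf E}^T&\diag(w)\end{pmatrix}\succeq0.
\end{equation}

\begin{lemma}\label{lem:avg}
Let $(w,x)$ have load at most $\lambda^2\eps^2m$. Let $0\le v\le w$ be supported on $G$, with $t=\sum_jv_j>0$. Then
$$\Big|\frac1t\sum_jv_jx_j-\frac1t\sum_jv_jP_{\cdot,j}\Big|\le(\lambda+1)\,\eps\sqrt{m/t}.$$
\end{lemma}
\begin{proof}
Let $u$ be a unit vector. By Cauchy--Schwarz and $v\le w$, we have $\sum_jv_j\,u\cdot(x_j-A_{\cdot,j})\le\lambda\eps\sqrt{mt}$. In the same way, (\ref{eq:spec}) gives $\sum_jv_j\,u\cdot(A_{\cdot,j}-P_{\cdot,j})\le\eps\sqrt{mt}$. Add the two and divide by $t$.
\end{proof}

We use explanations in three ways.

\paragraph{Smoothing.} Let $b\in[0,1]^n$ be a vector of \emph{budgets}. Define $\Smooth(C,b)$ to be the set of centers of explanations in $C$ with
$$w\le b,\qquad\text{mass}=m/2,\qquad\text{load}\le16\eps^2m.$$
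It is a linear image of a compact convex set, so it is compact and convex. The weight vector $w$ of such an explanation is called a \emph{witness} for its center. The witness is \emph{honest} if $w(G)\ge m/10$. The algorithm cannot test honesty.

\begin{lemma}\label{lem:smooth}
(a) If $M_{\cdot,\ell}\in C$ and $b(S_\ell)\ge m/2$, then $M_{\cdot,\ell}\in\Smooth(C,b)$.

(b) If $y\in\Smooth(C,b)$ has an honest witness, then $\Dist(y,K)\le\frac45\Dist(C,K)+4\eps$.
\end{lemma}
\begin{proof}
(a) Take $w\le b$ of mass $m/2$ supported on $S_\ell$, and let every $x_j$ be $M_{\cdot,\ell}$. The square root of the load is the spectral norm of the matrix with columns $\sqrt{w_j}(A_{\cdot,j}-M_{\cdot,\ell})$. By (\ref{eq:spec}) and (\ref{eq:prox}), this is at most $\eps\sqrt m+4\eps\sqrt{m/2}<4\eps\sqrt m$.

(b) Choose $v\le w$ of mass $m/10$ supported on $G$. Then $y=\frac15y'+\frac45y''$, where $y'$ and $y''$ are the averages of the $x_j$ with weights $v$ and $w-v$. We have $y''\in C$. Lemma~\ref{lem:avg} gives $\Dist(y',K)\le5\sqrt{10}\,\eps<20\eps$. Now use the convexity of $\Dist(\cdot,K)$.
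\end{proof}

\paragraph{Extraction.} Each application of $\Smooth$ multiplies the size of the description of the set by $n$. In order to iterate, we replace the set by at most $n$ of its points. Find an explanation $(w,x)$ in $C$ that maximizes
\begin{equation}\label{eq:obj}
\text{mass}-\frac{\text{load}}{2\eps^2},
\end{equation}
and put $\Extract(C)=\{x_j:w_j\ge1/100\}\subseteq C$. There are no budgets here.

\begin{lemma}\label{lem:extract}
If $K\subseteq C$, then $K\subseteq\CH(\Extract(C))+8\sqrt\Lambda\,\eps\ball$.
\end{lemma}
\begin{proof}
The true explanation shows that the optimum of (\ref{eq:obj}) is at least $(1-\eta)n-m/2$. No mass exceeds $n$. So the optimal $(w,x)$ has load at most $\eps^2(2\eta n+m)\le3\Lambda\eps^2m$.

Next, modify $(w,x)$ by giving each $j\in G$ the weight $1$ and the point $w_jx_j+(1-w_j)P_{\cdot,j}\in C$. The mass grows by $\sum_{j\in G}(1-w_j)$. By convexity of the square and (\ref{eq:spec}), the load grows by at most $\eps^2m$. Since the objective cannot increase,
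$$\sum_{j\in G}(1-w_j)\le m/2.$$
Let $v$ be the restriction of $w$ to $\{j\in S_\ell:w_j\ge1/100\}$. Its mass is at least $0.49m$. By Lemma~\ref{lem:avg} and (\ref{eq:prox}), the $v$-average of the $x_j$ is within $(\sqrt{3\Lambda}+1)\eps/0.7+4\eps<8\sqrt\Lambda\,\eps$ of $M_{\cdot,\ell}$. This holds for every $\ell$, and the lemma follows by convexity.
\end{proof}

\paragraph{Testing.} Say that $C$ \emph{covers the data} if some explanation in $C$ has mass at least $(1-\eta)n$ and load at most $\eps^2m$.

\begin{lemma}\label{lem:cover}
Let $\eta<\delta$. If $K\subseteq C$, then $C$ covers the data. If $C$ covers the data, then $K\subseteq C+6\eps_*\ball$.
\end{lemma}
\begin{proof}
The true explanation proves the first statement. For the second, $\sum_j(1-w_j)\le\eta n$ implies $w(S_\ell)\ge(\delta-\eta)n$. Apply Lemma~\ref{lem:avg} to the restriction of $w$ to $S_\ell$. It gives a point of $C$ within $2\eps_*+4\eps\le6\eps_*$ of $M_{\cdot,\ell}$.
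\end{proof}

\begin{remark}
By (\ref{eq:lmi}), every optimization below is a semidefinite program of polynomial size with bounded variables. We argue as though these were solved exactly. In finite precision, one relaxes the constraints by $\xi$ and solves the relaxed program to accuracy $\xi$ by the ellipsoid method \cite{GLS}, treating weights below $\sqrt\xi$ as zero. This perturbs our estimates by $\xi^{\Omega(1)}\poly(n,d,R/\sigma)$ in relative terms. The constants leave room for this, and the cost is polynomial in $\log(1/\xi)$.
\end{remark}

\section{Statement of Algorithm}\label{sec:alg}
Let $\eta<\delta$, so that $\Lambda=1$. The first procedure alternates smoothing and extraction.

\medskip\noindent{\bf Shrink}$(b)$.
\begin{enumerate}
\item Put $C_0=R\ball$ and $T=\lceil5\ln(2R/\eps)\rceil$.
\item For $t=1,\ldots,T$, compute $X_t=\Extract(\Smooth(C_{t-1},b))$. Record the witness that the program supplies for each point of $X_t$. Put $C_t=\CH(X_t)+8\sqrt\Lambda\,\eps\ball$.
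\item Return $C_T$. If any set along the way is empty, abandon the run.
\end{enumerate}

The second procedure guesses which witnesses are dishonest, and then combines the results of all its guesses.

\medskip\noindent{\bf Hull}$(\bA,\delta,\eta,\sigma)$.
\begin{enumerate}
\item Grow a tree of depth $2$ whose nodes are budget vectors. The root is the all-ones vector. At a node $b$, run {\bf Shrink}$(b)$. The children of $b$ are the vectors $b-w$, one for each witness $w$ recorded in this run.
\item Let $C^*$ be the intersection of the sets $C+7\eps_*\ball$, over those sets $C$ returned in Step 1 that cover the data.
\item Return $\Extract(C^*)$.
\end{enumerate}

The third procedure picks $k$ vertices from a finite set $X$ whose convex hull $Q$ is within $\rho$ of $K$. Call $x,x'\in X$ \emph{neighbors} if $\Dist\big(x-x',\frac14(Q-Q)\big)\le3\rho$.

\medskip\noindent{\bf Vertices}$(X,k,\rho)$.
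\begin{enumerate}
\item For each $x\in X$, let $F(x)$ be the convex hull of the points of $X$ that are not neighbors of $x$. Let $z(x)$ be a point of $X$ farthest from $F(x)$, and let $\Phi(x)$ be its distance from $F(x)$.
\item Go through $X$ in decreasing order of $\Phi$. Keep $z(x)$ unless it is a neighbor of a point already kept. Stop when $k$ points have been kept.
\end{enumerate}

The full algorithm runs these procedures on a small instance.

\medskip\noindent{\bf Robust-LKS}$(\bA,k,\delta,\eta,\sigma)$.
\begin{enumerate}
\item Find a subspace $V$ of dimension $O^*(k)$ by the iteration of Section~\ref{sec:subspace}.
\item Draw $N=O^*(k/(\delta-\eta)^2)$ columns of $\bA$ uniformly with replacement, and project them onto $V$.
\item Run {\bf Hull} on this sample, with the parameters given by Lemma~\ref{lem:sample} for $g=\delta-\eta$. Call the output $X$.
\item Return {\bf Vertices}$(X,k,200\sigma/\sqrt{\delta-\eta})$.
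\end{enumerate}

\section{LLS with outliers: informal statement and earlier work}
Informally, our result is that \emph{outliers do no more harm than reducing $\delta$ to $\delta-\eta$}. Neither $k$ nor $d$ enters the error or the admissible noise level.

\paragraph{Literature on latent simplices.} The main theorem of \cite{BK} has $\eta=0$. Its separation parameter $\alpha_0$ is defined by asking that each vertex be at distance at least $\alpha_0\max_\ell|M_{\cdot,\ell}|$ from the span of the others. It assumes
\begin{equation}\label{eq:bk}
\sigma/\sqrt\delta\le\alpha_0^3\min_\ell|M_{\cdot,\ell}|/(4500k^9),
\end{equation}
and it achieves error $150k^4\sigma/(\alpha_0\sqrt\delta)$ in time $O^*(k\nnz(\bA)+k^2d)$. Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou \cite{BBKWZ} remove the factor $k$ from the leading term under a further assumption on singular values, with the same powers of $k$ in the noise level and the error. Bhattacharyya, Kannan and Kumar \cite{BKK} treat polytopes of diameter $\Delta$ in which each vertex is $\alpha\Delta$ away from the convex hull of the others. They need $\sigma/\sqrt\delta=O(\alpha^2\Delta/\sqrt k)$, use $k^{\poly(1/\alpha)}$ optimizations, and obtain error $\alpha\Delta/10$. None of these results allows outliers.

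Algorithms for separable non-negative matrix factorization \cite{AGKM,GV,BG} need each individual perturbation to be small. Among them, \cite{GV} permits outliers that form a linearly independent set together with the vertices.

\paragraph{Literature on robust estimation.} The case $k=1$, $\delta=1-\eta$ is robust mean estimation \cite{DKKLMS,LRV} under bounded covariance \cite{SCV}. There the rate $\sigma/\sqrt{1-2\eta}$ near the breakdown point was obtained in polynomial time by Chen, Sridharan and Steurer \cite{CSS}. Theorem~\ref{thm:hull} extends this rate from a point to a polytope. Clustering with outliers, where every latent point is a vertex, is studied in \cite{DKLP,Dmi}. One could also apply list-decodable mean estimation \cite{CSV,DKKLT} to LLS directly. But $S_\ell$ is a $\delta$ fraction of the data and may have variance $\sigma^2/\delta$. So this only gives error $O(\sigma/\delta)$, and it does not tell us which members of the list are vertices.

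\paragraph{Borrowed ideas.} Subset Smoothing is from \cite{BK}. Fitting a separate point to each datum under a global spectral constraint, and refining the fit in rounds, are ideas from \cite{CSV,SCV}. Filtering until a low dimensional subspace captures the unknown means is from \cite{DKKLT}. Our version uses the reweighting rule of \cite{DHL} and the trace potential of \cite{DKPP}. The procedure {\bf Vertices} is a variant of the robust loner test of \cite{AGKM}. What we believe to be new is the contraction in Lemma~\ref{lem:smooth}, its combination with Lemma~\ref{lem:extract}, and the use of witnesses to reach and pass the breakdown point.

\section{Assumptions and Main results}

\subsection{Assumptions}
Let $\Delta>0$ be the diameter of $K$.

\begin{assum}[Well-Separatedness]\label{as:sep}
Each $M_{\cdot,\ell}$ is at distance at least $\alpha\Delta$ from the affine hull of the other vertices.
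\end{assum}

\begin{assum}[Noise level]\label{as:noise}
$\sigma/\sqrt{\delta-\eta}\le\alpha\Delta/40000$.
\end{assum}

The hypotheses of \cite{BK} imply ours, with $\eta=0$ and $\alpha=\alpha_0\max_\ell|M_{\cdot,\ell}|/\Delta\ge\alpha_0/2$. This is because an affine hull lies inside the span, and (\ref{eq:bk}) is stronger than Assumption~\ref{as:noise} for every $k\ge2$.

\subsection{Finding the vertices}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $0\le\eta<\delta$. Let $\bA$ be $(\delta,\eta,\sigma)$-data for $K$, and suppose Assumptions \ref{as:sep} and \ref{as:noise} hold. With probability at least $1-\beta$, {\bf Robust-LKS} returns points $\widetilde M_{\cdot,1},\ldots,\widetilde M_{\cdot,k}$ which, suitably numbered, satisfy
$$|\widetilde M_{\cdot,\ell}-M_{\cdot,\ell}|\le\frac{2000}{\alpha}\,\frac{\sigma}{\sqrt{\delta-\eta}}\qquad\text{for }\ell=1,\ldots,k.$$
It takes time $O^*\big(k\nnz(\bA)+k^2d+\poly(k/(\delta-\eta))\big)$.
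\end{theorem}

There are two costs relative to \cite{BK}. Our algorithm must be given the bound $\sigma$, and its running time has the additional last term. That term depends on $n$ and $d$ only through logarithms.

The theorem rests on the following result, which uses neither assumption.

\begin{theorem}\label{thm:hull}
Let $\bA$ be $(\delta,\eta,\sigma)$-data for an arbitrary polytope $K$, with $\eta<\delta$. In deterministic time $\poly(n,d,\log(R/\sigma))$, {\bf Hull} returns a set $X$ of at most $n$ points with
$$D(\CH(X),K)\le70\,\sigma/\sqrt{\delta-\eta}.$$
\end{theorem}

\subsection{Optimality, and what remains past the breakdown point}

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and $\delta\le1/(2k)$, and let $\delta n$ and $\eta n$ be integers.

(a) Let $\eta<\delta$, $\alpha\le1/4$ and $\eps_*\le2\alpha$. There are two simplices with $\Delta=2$ that satisfy Assumption~\ref{as:sep}, and one matrix that is $(\delta,\eta,\sigma)$-data for both, such that no output has vertex error below $\eps_*/(8\alpha)$ for both.

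(b) Let $\eta\ge\delta$. There are $\sum_{t\le\eta/\delta}\binom kt$ simplices with $\alpha\ge1/8$, at pairwise Hausdorff distance at least $1/2$, and one matrix that is $(\delta,\eta,\sigma)$-data for all of them and for every $\sigma>0$.
\end{theorem}

Part (a) shows that the error in Theorem~\ref{thm:main} is optimal. At $\eps_*=\alpha\Delta$ it forces error $\Delta/8$, so only the constant in Assumption~\ref{as:noise} can usefully be improved. Part (b) shows that $\eta<\delta$ is necessary. For larger $\eta$ one can still ask for a list of answers.

\begin{theorem}\label{thm:list}
Let $\bA$ be $(\delta,\eta,\sigma)$-data for an arbitrary polytope $K$, with $\Lambda=\eta/\delta\ge1$. In time $\poly(d,\log(k/\beta))\,(n\log(R/\sigma))^{O(\Lambda)}$, one can find a list of $(n\log(R/\sigma))^{O(\Lambda)}$ polytopes. With probability at least $1-\beta$, one of them is within Hausdorff distance $O(\sqrt\Lambda\,\sigma/\sqrt\delta)$ of $K$.
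\end{theorem}

By Theorem~\ref{thm:lower}(b) with $n=2k$, lists of size $n^{\Omega(\Lambda)}$ are necessary when $\Lambda\le\sqrt k$.

\section{Latent Variable Models as special cases}

\subsection{Independent samples with adversarial replacement}
Only second moments of the noise are needed, because its tails can be counted among the outliers.

\begin{corollary}\label{cor:iid}
Let the pairs $(A_{\cdot,j},P_{\cdot,j})$ be i.i.d., with $P_{\cdot,j}\in K$ and
$$E(A_{\cdot,j}-P_{\cdot,j})(A_{\cdot,j}-P_{\cdot,j})^T\preceq\sigma^2I,\qquad\Pr\big(|P_{\cdot,j}-M_{\cdot,\ell}|\le4\sigma/\sqrt\delta\big)\ge\delta\ \ \forall\ell.$$
An adversary inspects $\bA$ and replaces $\eta n$ of its columns, where $g=\delta-2\eta>0$. Suppose that Assumption~\ref{as:sep} holds, that $\sigma/\sqrt g\le\alpha\Delta/80000$, and that $n\ge c\,(d/g+1/g^2)\ln(2dk/\beta)$ for a large constant $c$. Then the vertices can be found within $4000\sigma/(\alpha\sqrt g)$, with probability at least $1-2\beta$.
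\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:sample} below with no outliers. The original sample is $(\delta',g/4,\sqrt2\sigma)$-data, with $\delta'\ge\delta-g/4$. After the replacement it is $(\delta'-\eta,\eta+g/4,\sqrt2\sigma)$-data. The first two parameters differ by at least $g/2$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{LDA with rewritten documents}
\begin{corollary}
Consider LDA with $k\ge2$ topics satisfying Assumption~\ref{as:sep}, Dirichlet parameter $1/k$, and $L\ge ck/(\alpha\Delta)^3$ words per document, for a large constant $c$. Let $\delta=(k^2L)^{-1/3}$, and let an adversary rewrite up to a $\delta/3$ fraction of the documents. Then $O((d/\delta+1/\delta^2)\ln(2dk/\beta))$ documents suffice to find every topic within $O((k/L)^{1/3}/\alpha)$, with probability at least $1-2\beta$.
\end{corollary}
\begin{proof}
The multinomial covariance is at most $I/L$, so take $\sigma=L^{-1/2}$. Then $\sigma/\sqrt\delta=k\delta=(k/L)^{1/3}\le1/2$. The weight of a topic in a document has density $\frac{\sin(\pi/k)}{\pi}x^{1/k-1}(1-x)^{-1/k}\ge\frac1{2k}$. So the weight is at least $1-2k\delta$ with probability at least $\delta$. In that event $|P_{\cdot,j}-M_{\cdot,\ell}|\le2k\delta\Delta\le4\sigma/\sqrt\delta$, since $\Delta\le\sqrt2$. Apply Corollary~\ref{cor:iid}.
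\end{proof}

\section{Subspace iteration with a filter}\label{sec:subspace}
Outliers can occupy all the top singular directions of $\bA$, so a truncated SVD need not come near $K$. We use a dichotomy instead. If the top $k$ directions dominate the spectrum, we add them to $V$. If they do not, most of the large singular values are due to outliers, whose weights we can then lower.

Let $q$ be the least odd integer that is at least $\max(3,\log_2d)$. We maintain a subspace $V$, initially $\{0\}$, and weights $w$, initially all $1$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and define
$$\Sigma=\Pi\bA\diag(w)\bA^T\Pi,\qquad\bH=\Sigma^{(q-1)/2}\Pi\bA,\qquad\bB=\bH\diag(w)^{1/2},\qquad s_j=|H_{\cdot,j}|^2.$$
These matrices are applied to vectors but never formed. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$. Since $\bB\bB^T=\Sigma^q$, our potential function can be written as
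$$\Psi=\tr\Sigma^q=\|\bB\|_F^2=\sum_jw_js_j.$$
Repeat the following round.
\begin{enumerate}
\item Compute estimates $\hat s_j\in[0.9s_j,1.1s_j]$, and put $\hat\Psi=\sum_jw_j\hat s_j$. If $\hat\Psi\le(1000\sigma^2n)^q$, return $V$.
\item Find a subspace $Z$ of the column space of $\bB$, of dimension $O(k)$, whose orthogonal projection $\Pi_Z$ satisfies $\|\Pi_Z\bB\|_F^2\ge\sum_{i\le k}\mu_i^q-0.01\Psi$.
\item If $\|\Pi_Z\bB\|_F^2\ge\hat\Psi/100$, replace $V$ by $V+Z$. Otherwise replace each $w_j$ by $w_j^{(t)}=w_j(1-\hat s_j/\hat s_{\max})^t$, where $t$ is the least integer with $\sum_jw_j^{(t)}\hat s_j\le\hat\Psi/2$.
\end{enumerate}

Step 1 is a Johnson--Lindenstrauss projection with $O^*(1)$ Gaussian rows. For Step 2 we use \cite[Theorem 10.5]{HMT}. It states that if $k,r\ge2$, the matrix $\Omega$ is standard Gaussian with $k+r$ columns, and $Z$ is the column space of $\bB\Omega$, then
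$$E\|\bB-\Pi_Z\bB\|_F\le\Big(1+\frac k{r-1}\Big)^{1/2}\Big(\sum_{i>k}\mu_i^q\Big)^{1/2}.$$
(If $k+r$ exceeds the rank of $\bB$, the left side is zero.) Take $r=1000k+1$. By Markov's inequality, $\|\bB-\Pi_Z\bB\|_F^2\le1.01\sum_{i>k}\mu_i^q$ with probability at least $0.004$, and this gives the inequality of Step 2. We make $O^*(1)$ trials and keep the one with the largest $\|\Pi_Z\bB\|_F$.

\begin{theorem}\label{thm:subspace}
Let $\bA$ be $(\delta,\eta,\sigma)$-data for $K$, with $k\ge2$ and $\eta<\delta$. With probability at least $1-\beta$, the iteration stops in time $O^*(k\nnz(\bA)+k^2d)$, with $\dim V=O^*(k)$ and $\Dist(M_{\cdot,\ell},V)\le41\eps$ for all $\ell$.
\end{theorem}
\begin{proof}
Assume that Steps 1 and 2 always succeed. We shall see that there are $O^*(1)$ rounds, so a union bound justifies this. We claim that every completed round multiplies $\Psi$ by at most $0.991$, and takes at most a tenth as much weight from the inliers as from the outliers.

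\emph{Case 1: $V$ grows.} No weight changes. The new matrix is $\Sigma'=\Pi'\Sigma\Pi'$, where $\Pi'=\Pi-\Pi_Z$. Jensen's inequality gives $(u^T\Sigma u)^q\le u^T\Sigma^qu$ for unit vectors $u$. Sum this over an eigenbasis of $\Sigma'$ in the range of $\Pi'$ to get
$$\tr(\Sigma')^q\le\tr(\Pi'\Sigma^q)=\Psi-\|\Pi_Z\bB\|_F^2\le0.991\Psi.$$

\emph{Case 2: the weights fall.} Here $\sum_{i\le k}\mu_i^q\le0.021\Psi$. Since Step 1 did not stop, $\Psi^{1/q}\ge900\sigma^2n$. Let $\Sigma_G\preceq\Sigma$ be the part of $\Sigma$ contributed by the inliers. Its $i$th eigenvalue is at most $\mu_i$. For $i>k$ it is also at most $\sigma^2n$, by (\ref{eq:spec}) and because the latent points span at most $k$ dimensions. The inequalities of von Neumann and H\"older now give
$$\sum_{j\in G}w_js_j=\tr(\Sigma^{q-1}\Sigma_G)\le\sum_{i\le k}\mu_i^q+\sigma^2n\,d^{1/q}\,\Psi^{1-1/q}\le0.024\Psi.$$
Hence $\sum_{j\in G}w_j\hat s_j\le0.03\hat\Psi$.

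Passing from $w^{(\tau)}$ to $w^{(\tau+1)}$ removes weight $w_j^{(\tau)}\hat s_j/\hat s_{\max}$ from column $j$. For $\tau<t$, the sum $\sum_jw_j^{(\tau)}\hat s_j$ exceeds $\hat\Psi/2$, and the inliers contribute at most $0.03\hat\Psi$ to it. This proves the claim about the weights.

The new matrix satisfies $0\preceq\Sigma'\preceq\Sigma$. If $u$ is a unit eigenvector of $\Sigma'$ with eigenvalue $\mu$, then $\mu^{q-1}\le(u^T\Sigma u)^{q-1}\le u^T\Sigma^{q-1}u$. Therefore
$$\tr(\Sigma')^q\le\tr(\Sigma^{q-1}\Sigma')=\sum_jw_j^{(t)}s_j\le0.62\Psi,$$
and the claim is proved.

\emph{Cost.} Initially $\Psi\le(nR^2)^q$. So there are $O(q\log(R/\sigma))$ rounds, and $\dim V=O^*(k)$. A round uses $O^*(k)$ products of $\bA$, $\bA^T$ and $\Pi$ with vectors, and $O^*(k^2d)$ time for orthonormalization. Zero columns of $\bA$ can be ignored. In Step 3 we have $\hat s_j(1-\hat s_j/\hat s_{\max})^t\le\hat s_{\max}/t$ and $s_j\le\Psi^{1-1/q}R^2$. So $t=O(R^2/\sigma^2)$, and binary search finds it.

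\emph{Accuracy.} At the end $\|\Sigma\|\le1112\sigma^2n$. The inliers have lost weight at most $\eta n/10$, so $w(S_\ell)\ge0.9m$. Let $a$ be the $w$-average of the columns in $S_\ell$. Cauchy--Schwarz gives $|\Pi a|\le\sqrt{1112/0.9}\,\eps$ and $|a-M_{\cdot,\ell}|\le\eps/\sqrt{0.9}+4\eps$. The sum of these is less than $41\eps$.
\end{proof}

\section{Technical Lemmas}

\subsection{Sampling}
\begin{lemma}\label{lem:sample}
Let $(a,p)$ be a random pair in $\bR^{d'}\times K$. Let $\mathcal G$ be an event of probability at least $1-\eta$, such that
$$E\big[1_{\mathcal G}(a-p)(a-p)^T\big]\preceq\sigma^2I,\qquad\Pr\big(\mathcal G\text{ and }|p-M_{\cdot,\ell}|\le4\sigma/\sqrt\delta\big)\ge\delta\ \ \forall\ell.$$
Let $0<g\le\delta$ and $N\ge c\,(d'/g+1/g^2)\ln(2d'k/\beta)$, for a large constant $c$. With probability at least $1-\beta$, $N$ independent copies of $a$ form $(\delta',\eta+g/4,\sqrt2\sigma)$-data for $K$, where $\delta'=\lceil(\delta-g/4)N\rceil/N$.
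\end{lemma}
\begin{proof}
Remove from $\mathcal G$ the event $|a-p|^2>8d'\sigma^2/g$. By Markov's inequality, this costs probability at most $g/8$. Call a sample an inlier if the reduced event occurs.

Apply Hoeffding's inequality $k+1$ times. Except with probability $(k+1)e^{-Ng^2/32}$, there are at most $(\eta+g/4)N$ outliers, and for each $\ell$ there are at least $(\delta-g/4)N$ inliers with $|p-M_{\cdot,\ell}|\le4\sigma/\sqrt\delta$. Since $\delta'\le\delta$, this gives (\ref{eq:prox}).

The matrix Chernoff bound \cite{Tropp} concerns a sum of independent positive semidefinite $d'\times d'$ matrices, each of norm at most $U$. If the expectation of the sum is at most $\mu I$, its norm exceeds $2\mu$ with probability at most $d'(e/4)^{\mu/U}$. Taking $U=8d'\sigma^2/g$ and $\mu=\sigma^2N$ gives (\ref{eq:spec}).
\end{proof}

\subsection{From a hull to its vertices}
\begin{lemma}\label{lem:vertices}
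Let $k\ge2$ and suppose Assumption~\ref{as:sep} holds. If $D(\CH(X),K)\le\rho\le\alpha\Delta/200$, then the $k$ points returned by {\bf Vertices}$(X,k,\rho)$, suitably numbered, are within $10\rho/\alpha$ of the respective vertices.
\end{lemma}
\begin{proof}
Put $h=\alpha\Delta$, $\kappa=\rho/h\le1/200$ and $Q=\CH(X)$. By Assumption~\ref{as:sep}, there are affine functions $y_1,\ldots,y_k$ with gradients of length at most $1/h$, such that $y_i$ is $1$ at $M_{\cdot,i}$ and $0$ at the other vertices. For each $x\in X$, fix a probability vector $\nu(x)$ with $|x-\sum_i\nu_i(x)M_{\cdot,i}|\le\rho$. Then $|y_i(x)-\nu_i(x)|\le\kappa$, and $-\kappa\le y_i\le1+\kappa$ on $Q$. We need two facts.
\begin{enumerate}
\item[(i)] \emph{If $\nu_\ell(x),\nu_\ell(x')\ge3/4$ for some $\ell$, then $x$ and $x'$ are neighbors.} The total variation distance between $\nu(x)$ and $\nu(x')$ is at most $1/4$. So $x-x'\in\frac14(K-K)+2\rho\ball\subseteq\frac14(Q-Q)+3\rho\ball$.
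\item[(ii)] \emph{If $x$ and $x'$ are neighbors, then $|y_i(x)-y_i(x')|\le0.27$ for all $i$.} Indeed, the difference is at most $(1+2\kappa)/4+3\kappa$.
\end{enumerate}

Fix $x\in X$, and let $\ell=\ell(x)$ be the index of a largest coordinate of $\nu(x)$. Let $i\ne\ell$. Then $\nu_i(x)\le1/2$, so by (ii) every neighbor of $x$ has $y_i\le0.8$. Some convex combination of $X$ is within $\rho$ of $M_{\cdot,i}$. If it puts weight $a$ on the neighbors of $x$, then $1-\kappa\le1+\kappa-0.2a$. Thus $a\le1/20$. In particular, $F(x)$ is not empty.

The function $\phi=\Dist(\cdot,F(x))$ is convex and $1$-Lipschitz. It vanishes at the non-neighbors of $x$, and it is at most $\Phi=\Phi(x)$ on $Q$. Hence
$$\phi(M_{\cdot,i})\le\rho+\Phi/20\quad(i\ne\ell),\qquad\phi(M_{\cdot,\ell})\le\rho+\Phi.$$
Writing $\theta=\nu_\ell(z(x))$, we get $\Phi=\phi(z(x))\le2\rho+\theta\Phi+(1-\theta)\Phi/20$. That is, $0.95(1-\theta)\Phi\le2\rho$. Call $x$ \emph{high} if $\Phi(x)\ge0.24h$. We have shown that
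\begin{equation}\label{eq:high}
x\text{ high}\ \Longrightarrow\ \nu_{\ell(x)}(z(x))\ge1-9\kappa\ \Longrightarrow\ |z(x)-M_{\cdot,\ell(x)}|\le\rho+9\kappa\Delta\le10\rho/\alpha.
\end{equation}

For each $\ell$, some $x\in X$ has $y_\ell(x)\ge1-\kappa$. This $x$ has $\nu_\ell(x)\ge1-2\kappa$, so $\ell(x)=\ell$. By (i), $y_\ell\le3/4+\kappa$ on $F(x)$. So $\Phi(x)\ge\Dist(x,F(x))\ge(1/4-2\kappa)h\ge0.24h$, and $x$ is high.

Finally, let $x$ and $x'$ be high. By (\ref{eq:high}), (i) and (ii), the points $z(x)$ and $z(x')$ are neighbors exactly when $\ell(x)=\ell(x')$. The procedure examines the high points first. It therefore keeps one point for each $\ell$ and then stops.
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Put $a=2\alpha\le1/2$ and $t=\eps_*/(2a)\le1/2$. In $\bR^k$, let $K^\pm$ have the vertices
$$M^\pm=\pm te_1+ae_2+e_3,\qquad e_3-e_1,\qquad e_3+e_1,\qquad e_4,\ldots,e_k.$$
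Both simplices have diameter $2$. The linear functions dual to the vertices of $K^+$ are
$$\frac{x_2}a,\qquad\frac{x_3-x_1-(1-t)x_2/a}2,\qquad\frac{x_3+x_1-(1+t)x_2/a}2,\qquad x_4,\ldots,x_k.$$
Their gradients have length at most $1/a$. So Assumption~\ref{as:sep} holds for $K^+$, and by symmetry for $K^-$.

The edge of $K^+$ from $e_3-e_1$ to $M^+$ has a point with first coordinate $-t$. That point is at distance $2at/(1+t)\le\eps_*$ from $M^-$.

Take $\delta n$ copies of each of the $k+1$ points above, and fill the remaining columns with $e_3+e_1$. To view this as data for $K^+$, declare $\eta n$ copies of $M^-$ to be outliers. Give the other $(\delta-\eta)n$ copies the latent point just described, and let every other column be its own latent point. The left side of (\ref{eq:spec}) is at most $(\delta-\eta)n\eps_*^2=\sigma^2n$. The case of $K^-$ is symmetric. Since $M^-$ is at least $t$ away from every vertex of $K^+$, no output has error below $t/2=\eps_*/(8\alpha)$ for both.

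(b) Let $o=\frac1k\sum_ie_i$ and $v_i=2e_i-o$. Take $\delta n$ copies of each $e_i$ and each $v_i$, and fill the remaining columns with $o$. For $J\subseteq[k]$ with $|J|\le\eta/\delta$, let $K_J$ have the vertices $o+r_i(e_i-o)$, where $r_i=1$ for $i\in J$ and $r_i=2$ otherwise.

Weights proportional to $1/r_i$ show that $o\in K_J$. So $K_J$ contains every $e_i$. The only columns outside $K_J$ are the copies of $v_i$ with $i\in J$, and we declare them outliers. Every other column is its own latent point.

The barycentric coordinates of $K_J$ are $(x_i+f(x))/r_i$, where $f(x)=(1-\sum_\ell x_\ell/r_\ell)/\sum_\ell(1/r_\ell)$. Their gradients have length at most $1+2/\sqrt k$, and $\Delta\le2\sqrt2$. So $\alpha\ge1/8$. If $i\in J\setminus J'$, then $x_i\le1$ on $K_J$, while the point $v_i\in K_{J'}$ has $i$th coordinate at least $3/2$.
\end{proof}

\section{Proof of Correctness of the Algorithm}

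\subsection{Idea of the Proof}
Suppose first that $\eta$ is a small fraction of $\delta$. Then every witness is honest, and {\bf Shrink} converges geometrically to within $O(\eps)$ of $K$. For larger $\eta$ it may stall. But it can stall only by recording a witness that consists mostly of outliers, and subtracting that witness from the budgets is progress. There are only polynomially many witnesses, so we try them all.

One of the resulting sets is within $O(\eps)$ of $K$, however close $\eta$ is to $\delta$. We cannot tell which one it is, and we do not need to. Every set that covers the data contains $K$ after enlargement by $O(\eps_*)$, so we may intersect all these enlargements. This is the only step of {\bf Hull} where $\delta-\eta$ enters the error.

\subsection{Proof of the main theorem}

\begin{lemma}\label{lem:shrink}
Let $\eta<\delta$, and suppose $b(S_\ell)\ge m/2$ for all $\ell$. Then {\bf Shrink}$(b)$ is not abandoned, and $K\subseteq C_T$. If every recorded witness is honest, then also $\Dist(C_T,K)\le61\eps$.
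\end{lemma}
\begin{proof}
We have $K\subseteq C_0$. Suppose $K\subseteq C_{t-1}$. By Lemma~\ref{lem:smooth}(a) and convexity, $K\subseteq\Smooth(C_{t-1},b)$. So $K\subseteq C_t$ by Lemma~\ref{lem:extract}.

If the witnesses are honest, Lemma~\ref{lem:smooth}(b) applies to every point of $X_t$. By convexity,
$$\Dist(C_t,K)\le\tfrac45\Dist(C_{t-1},K)+12\eps.$$
Since $\Dist(C_0,K)\le2R$, we get $\Dist(C_T,K)\le(4/5)^T\,2R+60\eps\le61\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Walk down the tree from the root as follows. If the run at the current node $b$ records a dishonest witness $w$, move to $b-w$. Otherwise stop.

A dishonest witness has mass more than $2m/5$ on the outliers. Their total budget starts at $\eta n<m$ or less, and it never becomes negative. So at most two moves are possible, and the walk ends at a node of the tree whose witnesses are all honest. Each move takes less than $m/10$ from the inliers, so $b(S_\ell)\ge0.8m$ throughout the walk. By Lemma~\ref{lem:shrink}, the last node returns a set $C$ with
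$$K\subseteq C\subseteq K+61\eps\ball.$$

By the first part of Lemma~\ref{lem:cover}, this $C$ covers the data. Hence $C^*\subseteq K+68\eps_*\ball$. By the second part, $K\subseteq C^*$. The output $X=\Extract(C^*)$ lies in $C^*$, so $\Dist(\CH(X),K)\le68\eps_*$. Lemma~\ref{lem:extract} gives $\Dist(K,\CH(X))\le8\eps$.

The tree has $O((nT)^2)$ nodes. Each $C_t$ is the sum of a ball and the hull of at most $n$ points, so the programs do not grow from round to round. The running time is therefore polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Theorem~\ref{thm:subspace} and Lemma~\ref{lem:sample}, each with failure probability $\beta/2$. Let $K_V$ be the orthogonal projection of $K$ onto $V$. Then $D(K,K_V)\le41\eps$.

Projection preserves (\ref{eq:spec}) and (\ref{eq:prox}). So the projected columns are $(\delta,\eta,\sigma)$-data for $K_V$; the weights of Section~\ref{sec:subspace} play no further role. Apply Lemma~\ref{lem:sample} to a uniformly random projected column, with $g=\delta-\eta$ and $d'=\dim V$. The sample is $(\delta',\eta',\sqrt2\sigma)$-data for $K_V$, with $\delta'-\eta'\ge g/2$. Theorem~\ref{thm:hull} gives $D(\CH(X),K_V)\le140\eps_*$. Therefore
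$$D(\CH(X),K)\le200\eps_*\le\alpha\Delta/200,$$
by Assumption~\ref{as:noise}. Lemma~\ref{lem:vertices} with $\rho=200\eps_*$ gives the stated error.

\medskip\noindent{\bf Time Complexity.} Step 1 takes time $O^*(k\nnz(\bA)+k^2d)$. In Step 2, computing the coordinates of the distinct sampled columns in an orthonormal basis of $V$ takes time $O^*(k\nnz(\bA))$. Steps 3 and 4 are carried out in these coordinates. They solve $O^*(\poly(N))$ convex programs of size $O^*(\poly(N,k))$. Writing the $k$ answers as vectors of $\bR^d$ takes time $O^*(k^2d)$.
\end{proof}

\subsection{Past the breakdown point}
When $\eta$ is large the walk is longer, and it may use up the budget of some $S_\ell$. In that case many points of $S_\ell$ lie in the small set of columns whose budgets have been reduced, and we can look for $M_{\cdot,\ell}$ there.

We use list-decodable mean estimation \cite{DKKLT}. Suppose that a fraction $\gamma<1/2$ of a given set of points has second moment matrix at most $s^2I$ about an unknown vector $\mu$. Then one can find $O(1/\gamma)$ points, one of which is within $O(s/\sqrt\gamma)$ of $\mu$ with probability at least $1-\beta$. The time is polynomial in the size of the input and $\log(1/\beta)$.

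\begin{proof}[Proof of Theorem~\ref{thm:list}]
We grow the tree of {\bf Hull} to depth $\lfloor2.5\Lambda\rfloor$, and do more work at each node.

At a node $b$, let $U=\{j:b_j\le3/4\}$. The total budget removed is at most $1.25\Lambda m$, so $|U|\le5\Lambda m$. Suppose $b(S_\ell)<m/2$. Then at least $m/3$ elements of $S_\ell$ lie in $U$. By (\ref{eq:spec}) and (\ref{eq:prox}), any $\lceil m/3\rceil$ of these columns have second moment matrix at most $(\sqrt3+4)^2\eps^2I$ about $M_{\cdot,\ell}$. Pad the columns in $U$ arbitrarily to $\lceil5\Lambda m\rceil$ points and list-decode them. We obtain a set $\mathcal L$ of $O(\Lambda)$ points. It has a point within $r=O(\sqrt\Lambda\,\eps)$ of every $M_{\cdot,\ell}$ for which $b(S_\ell)<m/2$. We allow failure probability $\beta/(4k\Lambda)$ for each vertex and each node, which suffices for a union bound along the walk below.

For every $Y\subseteq\mathcal L$, run {\bf Shrink}$(b)$ with $\Smooth(C_{t-1},b)$ replaced by
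$$\CH\big(\Smooth(C_{t-1},b)\cup(Y+r\ball)\big),$$
and add $\CH(X_T)$ to the output list. A point of $X_t$ is now a convex combination of a point of $\Smooth(C_{t-1},b)$ and a point of $\CH(Y)+r\ball$. We record the witness of the former, if its coefficient is not zero. The children of $b$ are formed from the witnesses of all these runs. The list has $(2^{O(\Lambda)}nT)^{O(\Lambda)}$ members if all these children are kept. To obtain the stated size, we reduce the number of choices of $Y$ as follows.

Each node inherits a set $Y$ from the run that created it, and the root inherits the empty set. A node tries only the sets obtained by adding points of its own $\mathcal L$ to the inherited set, subject to $|Y|\le10\Lambda$. We also use the radius $r'=r+14\eps$ in place of $r$ in the modified {\bf Shrink}. A path from the root then makes $O(\Lambda)$ choices of a witness, each among at most $nT$, and adds at most $10\Lambda$ points in all, out of $O(\Lambda^2)$ on offer. Since $\Lambda\le n$, there are $(nT)^{O(\Lambda)}$ runs.

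We now describe a good path. At its current node $b$, go through the indices $\ell$ with $b(S_\ell)<m/2$. If $M_{\cdot,\ell}$ is farther than $r'$ from $Y$, add to $Y$ a point of $\mathcal L$ within $r$ of $M_{\cdot,\ell}$, and call $\ell$ \emph{selected}. Two selected vertices are more than $r'-r>8\eps$ apart, so their sets $S_\ell$ are disjoint by (\ref{eq:prox}). Each of these sets has lost more than $m/2$ of its budget. Hence at most $2.5\Lambda$ indices are ever selected, and this choice of $Y$ is among those tried.

In the run with this $Y$, suppose $K\subseteq C_{t-1}$. Every vertex lies either in $\Smooth(C_{t-1},b)$, by Lemma~\ref{lem:smooth}(a), or in $Y+r'\ball$. So $K\subseteq C_t$ by Lemma~\ref{lem:extract}, and the run is not abandoned. If it records a dishonest witness, move to the corresponding child. Each move takes more than $2m/5$ from the budget of the outliers, which starts at $\Lambda m$ or less. So there are at most $\lfloor2.5\Lambda\rfloor$ moves.

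The last run has only honest witnesses. Every point of $Y$ is within $r$ of $K$, so Lemma~\ref{lem:smooth}(b) gives
$$\Dist(C_t,K)\le\tfrac45\Dist(C_{t-1},K)+4\eps+r+r'+8\sqrt\Lambda\,\eps.$$
Thus $K\subseteq C_T\subseteq K+O(\sqrt\Lambda\,\eps)\ball$, and $D(\CH(X_T),K)=O(\sqrt\Lambda\,\eps)$.
\end{proof}

\section{Conclusion}
For $\eta<\delta$, the error and the noise level of LLS are now determined up to constants. The algorithm could still be improved. Its additive polynomial term comes from general semidefinite programming and has high degree. It would be useful to do without knowledge of $\sigma$, and to remove the factor $k$ from the leading term in the presence of outliers. For $\eta\gg\delta$, lists of simplices must be long. We do not know whether a short list of candidate \emph{vertices}, with error $O(\sqrt\Lambda\,\sigma/(\alpha\sqrt\delta))$, can be found in time polynomial in $\Lambda$.

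\begin{thebibliography}{99}
\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix factorization -- provably. STOC 2012.
\bibitem{BBKWZ} A.~Bakshi, C.~Bhattacharyya, R.~Kannan, D.~P.~Woodruff and S.~Zhou. Learning a latent simplex in input-sparsity time. ICLR 2021. arXiv:2105.08005.
\bibitem{BG} G.~Barbarino and N.~Gillis. On the robustness of the successive projection algorithm. arXiv:2411.16195.
\bibitem{BK} C.~Bhattacharyya and R.~Kannan. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz(data)})$ time via subset smoothing. SODA 2020. arXiv:1904.06738.
\bibitem{BKK} C.~Bhattacharyya, R.~Kannan and A.~Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371.
\bibitem{LDA} D.~Blei, A.~Ng and M.~Jordan. Latent Dirichlet allocation. JMLR 3, 2003.
\bibitem{CSV} M.~Charikar, J.~Steinhardt and G.~Valiant. Learning from untrusted data. STOC 2017.
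\bibitem{CSS} H.~Chen, D.~N.~Sridharan and D.~Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. SODA 2025.
\bibitem{DKKLMS} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
\bibitem{DKKLT} I.~Diakonikolas, D.~Kane, D.~Kongsgaard, J.~Li and K.~Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS 2021. arXiv:2011.09973.
\bibitem{DKLP} I.~Diakonikolas, D.~Kane, J.~C.~H.~Lee and T.~Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769.
\bibitem{DKPP} I.~Diakonikolas, D.~Kane, A.~Pensia and T.~Pittas. Streaming algorithms for high-dimensional robust statistics. ICML 2022.
\bibitem{Dmi} D.~Dmitriev, R.-D.~Buhai, S.~Tiegel, A.~Wolters, G.~Novikov, A.~Sanyal, D.~Steurer and F.~Yang. Robust mixture learning when outliers overwhelm small groups. NeurIPS 2024.
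\bibitem{DHL} Y.~Dong, S.~Hopkins and J.~Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS 2019.
\bibitem{GV} N.~Gillis and S.~Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. IEEE TPAMI 36, 2014.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\it Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~Tropp. Finding structure with randomness. SIAM Review 53, 2011.
\bibitem{KK} A.~Kumar and R.~Kannan. Clustering with spectral norm and the $k$-means algorithm. FOCS 2010.
\bibitem{LRV} K.~Lai, A.~Rao and S.~Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
\bibitem{SCV} J.~Steinhardt, M.~Charikar and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS 2018.
\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 2012.
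\end{thebibliography}

\end{document}
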